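# Batch Bias as Signal: The Mini-batch Concordance Loss Learns Gaussian Single-Index Models at the Generative Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pearson and concordance correlation coefficients (PCC, CCC) are usually optimized through their values on a mini-batch. This biases the gradient, and recent methods remove the bias with running moment estimates. We prove that removing it can raise the sample complexity by an arbitrarily large power of the dimension $d$. We study one-pass spherical SGD on one neuron with Gaussian inputs, for a target with information exponent $k$ and generative exponent $k_*\le k$.

Suppose the labels are noiseless, the neuron uses the true link, and the initial overlap is positive. Then the naive $\varepsilon$-stabilized CCC recovers the target from $\tilde O(d^{\max(1,k_*-1)})$ samples at every fixed batch size $B\ge2$. For polynomial links this is $\tilde O(d)$, a rate the naive PCC also attains outside a discrete set of $\varepsilon$. In contrast, moment-sketch rules whose gradient is affine in the current labels, including B2P-EMA for CCC, need $\tilde\Omega(d^{k-1})$ samples at every batch size and step-size schedule. For a class of links containing the Hermite polynomials of degree at least three, we determine the sample complexity of the naive CCC up to logarithms as the batch grows. It rises polynomially and meets the debiased rate at $B=d^{(k-k_*)/4}$.

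## 1 Introduction

Correlation coefficients such as PCC and CCC [2] are functions of dataset-level moments, so their mini-batch versions give biased gradients. Yan et al. [1] call this the *batch-to-population* (B2P) gap. Their B2P-Corr estimators close it by replacing batch moments with running "sketches", as stochastic compositional methods do for other objectives [3, 4].

That work judges an estimator by its distance from the population gradient. The quantity of final interest is the population correlation reached from a given number of samples. It is natural to expect the two criteria to agree, with the bias at best harmless.

We show that they can disagree by any polynomial factor. The population gradients of PCC and CCC are affine in the label. They see a feature only through its covariance with $y$, which can be extremely small in high dimensions. The naive gradient divides by the spread of the labels in the same batch. This division creates bias, but it also makes the gradient nonlinear in the labels. For CCC, that nonlinearity reveals every feature that any transformation of the labels can reveal.

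**Contributions.** Except in (i), we consider one-pass spherical SGD on a Gaussian single-index model, and upper bounds assume a positive initial overlap. We

(i) prove a distribution-free completeness theorem: at almost every constant predictor and stabilizer, the naive CCC gradient detects any given feature whose conditional mean given $y$ is non-constant (Theorem 5.2);

(ii) show that, for noiseless labels and a known link, the naive CCC landscape has exponent exactly $k_*$ at every $B\ge2$, and deduce the rate $\tilde O(d^{\max(1,k_*-1)})$, with extensions to PCC for polynomial links and to unknown links with arbitrary noise for a suitable neuron (Theorems 5.3 and 5.4);

(iii) prove an $\tilde\Omega(d^{k-1})$ lower bound for label-affine sketch rules, with no restriction on step sizes, averaging rates or batch size (Theorem 5.5);

(iv) give matching upper and lower bounds for the naive CCC as a function of $B$, under a condition on the square and cube of the link (Theorem 5.6).

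## 2 Related Work

**Optimization of Non-decomposable Objectives.** Compositional methods [3, 4] track inner expectations in order to remove mini-batch bias. For correlation losses, Yan et al. [1] derive per-example forms of the population gradients and prove that their sketch tracks them. We know of no earlier result in which this kind of debiasing increases the exponent of the sample complexity.

**Information and Generative Exponents.** Ben Arous et al. [5] showed that online SGD with the squared loss needs $\tilde\Theta(d^{\max(1,k-1)})$ samples. Barzilai and Shamir [6] prove related lower bounds for non-spherical SGD. It is known that transforming the labels can help [7], and Damian et al. [8] identified $k_*$ as the limit of this idea. Gradient methods can exploit it by reusing batches [9, 10] or by changing the per-example loss [11]. With a designed gradient oracle and weight perturbation, Chen et al. [12] reach $\tilde O(d^{\max(1,k_*/2)})$. That is better than our rate when $k_*\ge3$.

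Closest to Theorem 5.6 is Tsiolis et al. [13], where a learning rate drives the transition from $k$ to $k_*$, for polynomial updates satisfying a sign assumption. Here the transition comes from the bias of a standard loss and is driven by the batch size. With the true link, our CCC bound needs no sign assumption, randomized activation or generic parameter. For per-example losses, batches up to size $d^{k/2}$ leave the sample exponent unchanged [14]. The "correlation loss" in this literature is the per-example loss $-yf$, which differs from PCC and CCC.

## 3 Correlation Objectives and Single-Index Models

### 3.1 Problem Setup and Batch Moments

For label and prediction vectors $\mathbf y,\mathbf f\in\mathbb R^B$, let $\bar y,\bar f$ be their means, $s_{yf}=\frac1B\sum_i(y_i-\bar y)(f_i-\bar f)$, and $s_y^2=s_{yy}$. With a stabilizer $\varepsilon>0$, the batch CCC and PCC are
$$\kappa=\frac{2s_{yf}}{D},\qquad D=s_y^2+s_f^2+(\bar y-\bar f)^2+\varepsilon,\qquad \hat\rho=\frac{s_{yf}}{\sqrt{(s_y^2+\varepsilon)(s_f^2+\varepsilon)}}.$$
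We have $|\kappa|\le1$ and
$$\frac{\partial\kappa}{\partial f_i}=\frac{2}{BD}\big[(y_i-\bar y)-\kappa\,(f_i-\bar y)\big].\tag{1}$$
The partial derivatives of both $\kappa$ and $\hat\rho$ in $f_i$ are bounded by $4/\sqrt\varepsilon$.

### 3.2 The Two Exponents

In a *Gaussian single-index model*, $x\sim\mathcal N(0,I_d)$ and $y$ depends on $x$ only through $z^*=w^*\cdot x$, where $|w^*|=1$. The law of $(z^*,y)$ does not depend on $d$. Let $h_j$ be the orthonormal Hermite polynomials and put $\psi_j(y)=\mathbb E[h_j(z^*)\mid y]$. The *information exponent* and *generative exponent* are
$$k=\min\{j\ge1:\mathbb E[y\,h_j(z^*)]\ne0\},\qquad k_*=\min\{j\ge1:\psi_j\ne0\}.$$
Always $k_*\le k$. If $y$ is a non-constant polynomial in $z^*$, then $k_*\le2$. For $y=h_k(z^*)$, we have $k_*=1$ for odd $k$ and $k_*=2$ for even $k$ [8].

We train a neuron $f_w(x)=\tau(w\cdot x)$ with $|w|=1$, and call $m=w\cdot w^*$ its *overlap*. In the *matched model*, $y=\sigma(z^*)$ and $\tau=\sigma$. Writing $\sigma=\sum_j\sigma_jh_j$, the population PCC and CCC in that model both equal
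$$\sum_{j\ge k}\sigma_j^2m^j\Big/\sum_{j\ge k}\sigma_j^2.\tag{2}$$

## 4 Methods: Naive and Sketch-based Training

Each step draws $B$ fresh examples, computes $z_i=w_t\cdot x_i$ and $f_i=\tau(z_i)$, chooses weights $\omega_i$, and sets
$$g_t=\sum_{i=1}^B\omega_i\,(I-w_tw_t^\top)x_i,\qquad w_{t+1}=\frac{w_t+g_t}{|w_t+g_t|}.$$
Thus $N$ steps use $n=NB$ samples. Let $m_t=w_t\cdot w^*$, and let $\mathcal F_t$ denote everything that precedes the batch of step $t$.

### 4.1 Naive Training

Naive CCC training uses $\omega_i=\eta_t\,\tau'(z_i)\,\partial\kappa/\partial f_i$, with an $\mathcal F_t$-measurable step size $\eta_t$. Naive PCC training uses $\hat\rho$ in place of $\kappa$. We write $J_B(m)$ for the expected batch objective at overlap $m$.

### 4.2 Sketch Rules

A *sketch rule* uses weights
$$\omega_i=\tau'(z_i)\,(\alpha y_i+\beta+\gamma f_i).\tag{3}$$
Given $\mathcal F_t$ and $z_1,\dots,z_B$, we require $\alpha$ to be fixed and $\beta,\gamma$ to be affine functions of the current labels. The step size is absorbed into these coefficients, whose dependence on the past is arbitrary.

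B2P-EMA for CCC [1, Algorithm 1] is a sketch rule. Its weights are
$$\omega_i=\frac{\eta_t}{B}\,\tau'(z_i)\Big[\frac{2}{\hat D}(y_i-\mu_y)-\frac{4\hat C}{\hat D^2}(f_i-\mu_y)\Big].$$
The label moments are precomputed, $\hat D$ does not involve the current labels, and $\hat C$ is affine in them.

The definition also covers B2P-EMA for PCC without the clipping of its correlation estimate. It covers both pseudo-losses of [1] when they use exact moments, or any moment estimates computed from earlier batches, clipped or not. It does not cover clipping an estimate that includes the current labels.

## 5 Theoretical Study

We first identify what the naive gradient detects. We then compare the two kinds of training and trace the effect of the batch size.

**Assumption 5.1 (Regularity).** Links and activations are non-constant and $C^1$, with polynomially bounded derivatives. The stabilizer $\varepsilon>0$ is fixed, and $w_0$ is uniform on the sphere.

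This assumption applies to all single-index results. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$. Constants never depend on $d$, and in Theorems 5.5 and 5.6 they do not depend on $B$.

We say that training *reaches $m_\dagger$ with $n$ samples* if, conditionally on $m_0>0$, with probability $1-o(1)$ some $t\le n/B$ has $m_t\ge m_\dagger$. Almost surely, one of $\pm w_0$ has positive overlap.

### 5.1 Completeness of the Naive CCC Gradient

**Theorem 5.2 (Completeness).** Let $(x,y)$ have any joint distribution, let $\phi(x)$ be integrable, and let $B\ge2$. Put
$$\Gamma_\phi(b,\varepsilon)=\frac{d}{da}\Big|_{a=0}\mathbb E\,\kappa\big(\mathbf y,(b+a\phi(x_i))_{i\le B}\big).$$
If $\mathbb E[\phi(x)\mid y]$ is almost surely constant, then $\Gamma_\phi\equiv0$. Otherwise $\Gamma_\phi(b,\varepsilon)\ne0$ for Lebesgue-almost every $(b,\varepsilon)\in\mathbb R\times(0,\infty)$.

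The corresponding population derivative is a multiple of $\mathrm{Cov}(y,\phi(x))$. Hence every feature that is uncorrelated with $y$, but correlated with some function of $y$, is detected through the bias alone. The proof is in Appendix B.1.

### 5.2 Learning with the Naive Loss

**Theorem 5.3 (Landscape).** In the matched model, for every $B\ge2$ and $\varepsilon>0$, the expected batch CCC is
$$J_B(m)=c_0+\sum_{j\ge k_*}c_jm^j,\qquad c_j\ge0,\quad \sum_jc_j\le1,\quad c_{k_*}>0.$$

Like (2), $J_B$ increases on $[0,1]$ and is maximized at $w^*$. Its first non-constant term, however, has degree $k_*$ in place of $k$. The proof (Appendix B.2) shows that $\kappa$ is a positive semidefinite kernel on batches.

**Theorem 5.4 (Sample complexity of naive training).** Fix $B\ge2$. Each statement holds for a suitable constant step size.

(a) In the matched model, for every $\varepsilon>0$ and $m_\dagger<1$, naive CCC training reaches $m_\dagger$ with $\tilde O(d^{\max(1,k_*-1)})$ samples.

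(b) In the matched model with polynomial $\sigma$, for every $\varepsilon$ outside a discrete subset of $(0,\infty)$ and every $m_\dagger<1$, naive PCC training reaches $m_\dagger$ with $\tilde O(d)$ samples.

(c) Take any Gaussian single-index model with $k_*<\infty$, with arbitrary label noise. Let $\tau=b+a\varphi$, where $\mathbb E[\varphi h_{k_*}]\ne0$. For almost every $(b,\varepsilon)$ there is $m_\dagger>0$ such that, for all sufficiently small $a\ne0$ of the appropriate sign, naive CCC training reaches $m_\dagger$ with $\tilde O(d^{\max(1,k_*-1)})$ samples. If $\varphi=h_{k_*}$, any $m_\dagger<1$ may be prescribed.

The proof is in Appendix B.3.

### 5.3 A Lower Bound for Sketch Rules

**Theorem 5.5 (Cost of debiasing).** Let $y=\sigma(z^*)+\xi$, where $\xi$ is independent, centered and sub-Gaussian, possibly zero. Let $k\ge2$, and let $\tau$ be any activation. There is a constant $C$ such that, for every sketch rule and all $B,N$ with $NB\le d^{k-1}/\log^Cd$, with probability $1-o(1)$,
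$$\max_{t\le N}|m_t|\le\frac{\log^Cd}{\sqrt d}.$$

**Remark (Population performance).** Take a matched polynomial link with $k\ge3$. By (2), the naive CCC with $B=2$ reaches population CCC $0.99$ from $\tilde O(d)$ samples. After $d^{k-1}/\log^Cd$ samples, B2P-EMA still has population CCC $\tilde O(d^{-k/2})$. Exact population moments would not help.

The proof is in Appendix B.4.

### 5.4 Dependence on the Batch Size

As $B$ grows, the naive objective approaches the population objective and its advantage disappears. The next theorem gives the rate.

**Theorem 5.6 (Batch-size law).** Take the matched model with $k\ge3$ and $k_*<k$. Suppose that $\mathbb E[h_{k_*}\sigma^2]$ and $\mathbb E[h_{k_*}\sigma^3]$ are not both zero. Define
$$n_B=\begin{cases}\min\{d\,B^{4(k-2)/(k-1)},\ d^{k-1}\},&k_*=1,\\ \min\{d^{k_*-1}B^4,\ d^{k-1}\},&k_*\ge2.\end{cases}$$
For each $m_\dagger\in(1/2,1)$ there are constants $B_0,C$ such that naive CCC training with $B_0\le B\le d^{k/2}$ satisfies the following.

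(a) $J_B'(m)\asymp m^{k-1}+B^{-2}m^{k_*-1}$ on $(0,m_\dagger]$.

(b) A constant step size reaches $m_\dagger$ with $\tilde O(n_B)$ samples.

(c) For every choice of step sizes, with probability $1-o(1)$, $|m_t|\le1/2$ throughout the first $n_B/\log^Cd$ samples.

In both cases $n_B$ meets $d^{k-1}$ at $B=d^{(k-k_*)/4}$. The proof is in Appendix B.5.

## 6 Example: Hermite Targets

Let $\sigma=h_k$ with $k\ge3$. The Hermite product formula gives $\mathbb E[h_jh_k^2]>0$ for even $j\le2k$. Thus $\mathbb E[h_2h_k^2]>0$, and for odd $k$ we have $\mathbb E[h_1h_k^3]=3\sqrt k\,\mathbb E[h_{k-1}h_k^2]>0$. All our results therefore apply.

| Training rule | Batch size | Samples |
|---|---|---|
| Naive CCC, or naive PCC with generic $\varepsilon$ | fixed $B\ge2$ | $\tilde O(d)$ |
| Naive CCC, $k$ even | $B_0\le B\le d^{k/2}$ | $\tilde\Theta(\min\{dB^4,d^{k-1}\})$ |
| Naive CCC, $k$ odd | $B_0\le B\le d^{k/2}$ | $\tilde\Theta(\min\{dB^{4(k-2)/(k-1)},d^{k-1}\})$ |
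| Any sketch rule | any $B$ | $\tilde\Omega(d^{k-1})$ |

## 7 Conclusion

The batch-to-population gap of a correlation loss can contain the signal that makes learning fast. In Gaussian single-index models, the naive CCC learns at the generative exponent and sketch rules are held to the information exponent. Our sample bounds concern one neuron trained by spherical SGD. They do not contradict the gains reported in [1], since debiasing may well help when the population gradient is already informative. They show that closeness to that gradient does not by itself rank estimators.

# Appendix

## A Additional Proofs and Derivations

Constants $c,C>0$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm.

### A.1 Useful identities

Let $\Pi_j$ be the projection onto Hermite degree $j$ for the standard Gaussian on $\mathbb R^B$. If $Z,Z'$ are standard Gaussian vectors with coordinatewise correlation $m$, Mehler's formula gives $\mathbb E[F(Z')\mid Z]=\sum_jm^j(\Pi_jF)(Z)$.

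At a given step, write $z_i^*=mz_i+\sqrt{1-m^2}\,\zeta_i$, where $\zeta$ is standard Gaussian and independent of $z$. Put
$$S=\sum_i\omega_i\zeta_i,\qquad R^2=\sum_i\omega_i^2.$$
The weights depend on the batch only through $(z_i,y_i)_{i\le B}$. Hence
$$g\cdot w^*=\sqrt{1-m^2}\,S,\qquad |g|^2=S^2+R^2\chi^2,\tag{4}$$
where $\chi^2$ is an independent chi-squared variable with $d-2$ degrees of freedom.

For naive training, the derivative bound in Section 3.1 permits differentiation under the expectation. This gives
$$\mathbb E[S\mid\mathcal F_t]=\eta_t\sqrt{1-m^2}\,J_B'(m).\tag{5}$$

### A.2 Gaussian tilting

**Lemma A.1.** Let $y_1,\dots,y_B$ be i.i.d. with law $\mu$, where $B\ge2$, and let $\psi\in L^1(\mu)$. Put
$$Q=\frac1B\sum_i(y_i-\bar y)\psi(y_i),\qquad G(t,b)=\mathbb E\big[Q\,e^{-t(s_y^2+(\bar y-b)^2)}\big].$$
If $G(B,b)=0$ for all $b\in\mathbb R$, then $\psi$ is $\mu$-almost surely constant.

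*Proof.* We have $B(s_y^2+(\bar y-b)^2)=\sum_i(y_i-b)^2$. So $G(B,b)$ is a positive multiple of the mean of $Q$ under i.i.d. sampling from the tilted law $\mu_b\propto e^{-(y-b)^2}\mu$. That mean is $(1-1/B)\,\mathrm{Cov}_{\mu_b}(y,\psi)$.

Since $\frac d{db}\mathbb E_{\mu_b}\psi=2\,\mathrm{Cov}_{\mu_b}(y,\psi)=0$, the mean $\mathbb E_{\mu_b}\psi$ is a constant $\bar\psi$. The finite signed measure $(\psi-\bar\psi)\mu$ therefore has zero convolution with a Gaussian. Taking Fourier transforms shows that it vanishes. ∎

### A.3 An ascent lemma

The next proof uses the decomposition of [5] into drift, martingale and normalization error. Let $S^\circ,R^\circ$ denote $S,R$ for naive training with step size one.

**Lemma A.2 (Ascent).** Fix $m_\dagger\in(0,1)$. Let $p$ be a nonzero polynomial of bounded degree with nonnegative coefficients. Put $\mu_0=1/(\sqrt d\log d)$ and $\varrho=\min_{\mu_0\le m\le1}p(m)/m$. Suppose that $B\varrho\le Cd$ and that, for $0<m\le m_\dagger$,
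$$J_B'(m)\asymp p(m),\qquad p(m)\le C(m+1/B),\qquad \|S^\circ-\mathbb ES^\circ\|_3+\|R^\circ\|_3\le C/\sqrt B.$$
Then the step size $\eta=B\varrho/(d\log^3d)$ reaches $m_\dagger$ with $Cd\log^4d/\varrho^2$ samples.

*Proof.* Since $|(1+u)^{-1/2}-1|\le u/2$ for $u\ge0$,
$$m_{t+1}\ge m_t+g_t\cdot w^*-e_t,\qquad e_t=\tfrac12|g_t|^2\big(|m_t|+|g_t\cdot w^*|\big).$$

**Step 1: One level.** Fix $\mu=2^i\mu_0<m_\dagger$ and write $p=p(\mu)\ge\varrho\mu$. Suppose that $m_t$ lies in $I=(\mu/2,\min(2\mu,m_\dagger))$. By (4) and (5), $g_t\cdot w^*$ has conditional mean at least $c\eta p$ and variance at most $C\eta^2/B$. Hölder's inequality gives
$$\mathbb E[e_t\mid\mathcal F_t]\le C\eta^2(p^2+d/B)\big(\mu+\eta p+\eta/\sqrt B\big).$$
The hypotheses give $\varrho\le C$ and $\eta\le C/\log^3d$. They also give $\eta/\sqrt B\le C\mu_0$, and hence $\eta p\le C\mu$. Finally, $\eta d/B\le p/(\mu\log^3d)$. Therefore $\mathbb E[e_t\mid\mathcal F_t]\le C\eta p/\log^3d$.

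**Step 2: Doubling.** Start from a point of $I$ with $m\ge\mu$. Run until the overlap leaves $I$, for at most $N_\mu=\lceil2\mu/(c\eta p)\rceil\le C\mu/(\eta p)$ steps.

By Doob's inequality, the martingale part exceeds $\mu/8$ in absolute value with probability at most
$$\frac{CN_\mu\eta^2}{B\mu^2}\le\frac{C}{d\mu^2\log^3d}.$$
By Markov's inequality, $\sum e_t>\mu/8$ with probability at most $C/\log^3d$. Outside these events the overlap stays above $3\mu/4$, and the drift forces it out of $I$ through the upper end.

**Step 3: All levels.** Given $m_0>0$, we have $m_0\ge\mu_0$ with probability $1-o(1)$. There are $O(\log d)$ levels, and their failure probabilities sum to $O(1/\log d)$. Each level uses at most $CB/(\eta\varrho)=Cd\log^3d/\varrho^2$ samples. ∎

### A.4 A barrier lemma

To allow arbitrary step sizes, we use an exponential supermartingale in the style of self-normalized inequalities [15].

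Take the model of Theorem 5.5 and put $V_i=\tau'(z_i)(y_i,1,f_i)\in\mathbb R^3$. At $m=0$, the matrix $\mathbb E[V_iV_i^\top]$ is positive definite. Indeed, suppose $\tau'(z)(\alpha y+\beta+\gamma\tau(z))=0$ almost surely. Independence of $y$ and $z$ forces $\alpha=0$. Then $\beta\tau+\gamma\tau^2/2$ is constant, so $\beta=\gamma=0$. By continuity, there are $c_V>0$ and $m_1\in(0,1/2]$ with $\mathbb E[V_iV_i^\top]\succeq c_VI$ for $|m|\le m_1$.

Gaussian integration by parts and Mehler's formula give
$$\mathbb E[y_i\zeta_i\mid z_i]=\sqrt{1-m^2}\sum_{j\ge k}\sqrt j\,\sigma_j\,m^{j-1}h_{j-1}(z_i).\tag{6}$$
Since $\sum_jj\sigma_j^2=\|\sigma'\|_2^2<\infty$, it follows that $|\mathbb E[V_i\zeta_i]|\le C|m|^{k-1}$.

**Lemma A.3 (Barrier).** Let $\omega_i=\theta_t\cdot V_i$, where $\theta_t\in\mathbb R^3$ depends arbitrarily on $\mathcal F_t$ and $(z_j,y_j)_{j\le B}$. Let $NB\le d^k$, $\bar m\le m_1$ and $\sqrt B\,\bar m^{k-1}\le1$. Let $\mathcal G_t$ be either $\mathcal F_t$ or the $\sigma$-field generated by $\mathcal F_t$ and $z_1,\dots,z_B$.

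Suppose that, whenever $|m_t|\le\bar m$, some $\mathcal G_t$-measurable $\nu\ge0$ satisfies
$$\mathbb E[R^4\mid\mathcal G_t]\le C\nu^4,\qquad \mathbb P(R\ge c\nu\mid\mathcal G_t)\ge c,\qquad |\mathbb E[S\mid\mathcal G_t]|\le\delta\nu,\tag{7}$$
outside a $\mathcal G_t$-measurable event of $\mathcal F_t$-conditional probability at most $d^{-4k}$.

Then there is $K=(\log d)^{O(1)}$, independent of $B,N,\bar m,\delta$, with the following property. If $K(1+\delta\sqrt N)\le\bar m\sqrt d$, then $\max_{t\le N}|m_t|\le\bar m$ with probability $1-o(1)$.

*Proof.* **Step 1: A pointwise bound.** Suppose $|m_t|\le\bar m$. The entries of $V_iV_i^\top$ and $V_i\zeta_i$ have $L^q$ norms at most $(Cq)^C$. By the Marcinkiewicz–Zygmund inequality, their centered sums have $L^q$ norms at most $(Cq)^C\sqrt B$.

Take $q$ to be a large multiple of $\log d$. We obtain $K_0=(\log d)^{O(1)}$ and an event $E^0$ of conditional probability at least $1-d^{-8k}$ with the following properties. On $E^0$, both $\sum_iV_iV_i^\top$ and $\sum_iV_i\zeta_i$ are within $K_0\sqrt B$ of their means, $|\zeta|\le K_0\sqrt B$, and $\chi^2\ge d/2$.

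If $\sqrt B\ge2K_0/c_V$, then on $E^0$,
$$R^2\ge c_VB|\theta_t|^2/2,\qquad |S|\le|\theta_t|\big(K_0\sqrt B+CB\bar m^{k-1}\big)\le CK_0\sqrt B\,|\theta_t|.$$
Otherwise $|S|\le|\zeta|R\le2K_0^2R/c_V$. In both cases, on $E^0$,
$$|S|\le K_1R,\qquad |g_t|^2\ge dR^2/2,\qquad\text{with } 1\le K_1=(\log d)^{O(1)}.\tag{8}$$

Let $E_t$ be the event that $|m_t|\le\bar m$, that $E^0$ and (7) hold, and that $\mathbb P((E^0)^c\mid\mathcal G_t)\le d^{-4k}$. By Markov's inequality, $\mathbb P(E_t^c,\,|m_t|\le\bar m)\le3d^{-4k}$.

**Step 2: An exponential inequality.** Condition on $\mathcal G_t$. We may assume that $\nu>0$ and that the $\mathcal G_t$-measurable conditions defining $E_t$ hold, since otherwise (10) below is trivial. Note that $\|S\|_2\le\|R\|_4\,\||\zeta|\|_4\le C\nu\sqrt B$. After enlarging $\nu$ by a constant factor, we have, for some constant $c\le1$,
$$\mathbb ER^2\le\nu^2,\qquad \mathbb P(E_t,\,R\ge c\nu)\ge c,\qquad |\mathbb E[S\mathbf 1_{E_t}]|\le\delta_1\nu,\tag{9}$$
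where $\delta_1=\delta+C\sqrt B\,d^{-2k}$. Put $c_1=c^3/8$ and $\Lambda=K_1^2/c_1^2$. We claim that, for every real $\lambda$,
$$\mathbb E\big[\mathbf 1_{E_t}\exp(\lambda S-\Lambda\lambda^2R^2)\big]\le e^{\delta_1^2}.\tag{10}$$

Set $x=\lambda S$ and $u=\sqrt\Lambda|\lambda|R$. On $E_t$ we have $|x|\le c_1u$, and so
$$e^{x-u^2}\le1+x+c_1u^2-\tfrac14\min(u^2,1).$$
For $u\le1$, this follows from $e^x\le1+x+x^2$ and $e^{-u^2}\le1-u^2/2$. For $u\ge1$, the left side is at most $1/2$ and the right side is at least $3/4$.

Let $\ell=\sqrt\Lambda|\lambda|\nu$. If $\ell\le1/c$, then (9) bounds the expectation in (10) by
$$1+\delta_1\ell/\sqrt\Lambda-c_1\ell^2\le1+\delta_1^2.$$
If $\ell>1/c$, the integrand is always at most $e^{c_1^2/4}$, and it is at most $1/2$ when $R\ge c\nu$. The expectation is then at most $e^{c_1^2/4}-c/2\le1$. This proves (10).

**Step 3: Summation.** Define $L_0=1$ and $L_{t+1}=L_t|w_t+g_t|$. Put
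$$(X_t,Y_t)=L_t\sqrt{1-m_t^2}\,(S_t,R_t),\qquad H=N\delta_1^2+\log^2d.$$
For $s<N$ with $Y_s>0$, and integers $0\le j\le1+\log_2N$, let $\lambda=\pm2^{-j}\sqrt{H/\Lambda}/Y_s$. This is $\mathcal F_{s+1}$-measurable. By (10),
$$\prod_{s<t<T}\mathbf 1_{E_t}\exp(\lambda X_t-\Lambda\lambda^2Y_t^2-\delta_1^2)$$
is a nonnegative supermartingale in $T>s$. There are polynomially many choices of $s$, $j$ and the sign. By Ville's maximal inequality, with probability $1-o(1)$ none of these processes exceeds $e^{\log^2d}$.

Work on this event. Take $T\le N$ such that $E_0,\dots,E_{T-1}$ hold, and put $U=\sum_{t<T}Y_t^2$. We claim that
$$\Big|\sum_{t<T}X_t\Big|\le\big(2K_1+4\sqrt{\Lambda H}\big)\sqrt U.\tag{11}$$
This is trivial if $U=0$. Otherwise let $s$ be the first index with $Y_s\ge\sqrt U/N$. By (8), the terms with $t\le s$ contribute at most $2K_1\sqrt U$. Choose $j$ with $\sqrt U\le2^jY_s<2\sqrt U$. The remaining terms contribute at most $(\Lambda\lambda^2U+H)/|\lambda|\le4\sqrt{\Lambda HU}$.

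**Step 4: Conclusion.** We have $L_{t+1}w_{t+1}=L_tw_t+L_tg_t$ and $g_t\perp w_t$. Thus
$$L_Tm_T=m_0+\sum_{t<T}X_t,\qquad L_T^2=1+\sum_{t<T}L_t^2|g_t|^2\ge dU/2.$$
With probability $1-o(1)$, $|m_0|\le\log d/\sqrt d$. Since $N\delta_1^2\le2N\delta^2+1$, (11) gives $|m_T|\le K(1+\delta\sqrt N)/\sqrt d\le\bar m$ for a suitable $K$. Induction on $T$, with the union bound $3Nd^{-4k}=o(1)$ from Step 1, completes the proof. ∎

## B Proofs for the Theoretical Study

### B.1 Proof of Theorem 5.2

Let $\psi(y)=\mathbb E[\phi(x)\mid y]$, and define $Q$ and $G$ as in Lemma A.1. At a constant predictor $\kappa=0$, so (1) gives
$$\Gamma_\phi(b,\varepsilon)=2\,\mathbb E\frac{Q}{s_y^2+(\bar y-b)^2+\varepsilon}=2\int_0^\infty e^{-\varepsilon t}G(t,b)\,dt.$$
The integrals converge absolutely because $|Q|\le s_y\sum_i|\psi(y_i)|$. If $\psi$ is constant, then $Q=0$.

For complex $(b,\varepsilon)$ near a point of $\mathbb R\times(0,\infty)$, the denominator has real part at least $s_y^2+c$. Hence $\Gamma_\phi$ is real-analytic. If it vanished identically, uniqueness of Laplace transforms and continuity in $t$ would give $G\equiv0$. Lemma A.1 would then make $\psi$ constant. A nonzero analytic function on a connected open set vanishes only on a null set. ∎

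### B.2 Proof of Theorem 5.3

**Step 1: The batch CCC is a kernel.** For $t>0$ and $u\in\mathbb R$, put
$$F_{t,u}(\mathbf y)=B^{-1/2}(\mathbf y-\bar y\mathbf 1)\,e^{-ts_y^2+iu\bar y}\in\mathbb C^B.$$
Let $\pi$ be the finite measure $2e^{-\varepsilon t}dt\;\mathcal N(0,2t)(du)$. We have $1/D=\int_0^\infty e^{-tD}dt$, and $e^{-t(\bar y-\bar f)^2}$ is the mean of $e^{iu(\bar y-\bar f)}$ over $u\sim\mathcal N(0,2t)$. Therefore
$$\kappa(\mathbf y,\mathbf f)=\int\langle F_{t,u}(\mathbf y),F_{t,u}(\mathbf f)\rangle\,d\pi,\qquad \int|F_{t,u}(\mathbf y)|^2d\pi=\kappa(\mathbf y,\mathbf y)\le1.$$
Regard $F_{t,u}$ as a function of $(z_i^*)_{i\le B}$ through $y_i=\sigma(z_i^*)$. Fubini's theorem and Mehler's formula give
$$J_B(m)=\sum_jc_jm^j,\qquad c_j=\int\|\Pi_jF_{t,u}\|_2^2\,d\pi\ge0,\qquad\sum_jc_j\le1.\tag{12}$$

**Step 2: The first degree.** If $1\le j_1+\dots+j_B<k_*$, then
$$\mathbb E\Big[\prod_ih_{j_i}(z_i^*)\,\Big|\,\mathbf y\Big]=\prod_i\psi_{j_i}(y_i)=0.\tag{13}$$
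Hence $c_j=0$ for $1\le j<k_*$.

Suppose that $c_{k_*}=0$. By continuity in $(t,u)$, we have $\mathbb E[h_{k_*}(z_l^*)(F_{t,u})_l]=0$ for all $l,t,u$. Summing over $l$ gives $\mathbb E[Qe^{-ts_y^2+iu\bar y}]=0$, where $Q$ is built from $\psi=\psi_{k_*}$. Multiply by $e^{-iub}$ and average over $u\sim\mathcal N(0,2t)$ to obtain $G(t,b)=0$. By Lemma A.1, $\psi_{k_*}$ is constant. It has mean zero, so it vanishes, contradicting the definition of $k_*$. ∎

### B.3 Proof of Theorem 5.4

For fixed $B$, the weights at step size one satisfy $|\omega_i|\le C|\tau'(z_i)|$. The moment conditions of Lemma A.2 therefore hold. If $J_B'(m)\asymp m^{j-1}$ on $(0,m_\dagger]$, that lemma with $p(m)=m^{j-1}$ gives $\tilde O(d^{\max(1,j-1)})$ samples. It remains to identify $j$.

**Part (a).** Theorem 5.3 gives $j=k_*$.

**Part (b).** We have $\hat\rho=\langle F(\mathbf y),F(\mathbf f)\rangle$, where $F(\mathbf y)=B^{-1/2}(\mathbf y-\bar y\mathbf 1)/\sqrt{s_y^2+\varepsilon}$. Thus $J_B(m)=\sum_jc_jm^j$ with $c_j=\|\Pi_jF\|_2^2$ and $\sum_jc_j\le1$. It suffices to show that $c_1+c_2>0$.

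Let $\sigma$ have degree $q$ and leading coefficient $a$. Negating $\sigma$ leaves $J_B$ unchanged, so assume $a>0$. Let $l=1$ for odd $q$ and $l=2$ for even $q$. Write $z_i$ for $z_i^*$, and put
$$Q=\frac1B\sum_i(y_i-\bar y)z_i^l=\frac1{B^2}\sum_{i<j}(z_i^l-z_j^l)(y_i-y_j),\qquad \Gamma(\varepsilon)=\mathbb E\frac{Q}{\sqrt{s_y^2+\varepsilon}}.$$
The coordinates of $F$ sum to zero, so $\Gamma(\varepsilon)$ is a nonzero multiple of $\sum_i\mathbb E[F_ih_l(z_i)]$. Hence $\Gamma(\varepsilon)\ne0$ implies $c_l>0$. Since $\Gamma$ is analytic on $(0,\infty)$, we need only rule out $\Gamma\equiv0$.

Suppose $\Gamma\equiv0$. The function $\Gamma$ is a constant multiple of the Laplace transform of $t^{-1/2}\mathbb E[Qe^{-ts_y^2}]$. Applying Laplace uniqueness twice gives $\mathbb E[Q\mathbf 1\{s_y>r\}]=0$ for all $r$. For $q=1$ this is impossible, since $Q>0$ almost surely.

For $q\ge2$, let $Z=\max(1,|z_1|,\dots,|z_B|)$, so that $y_i=az_i^q+O(Z^{q-1})$. Let $\Delta_l$ and $\Delta_q$ be the largest pairwise differences of $(z_i^l)_i$ and $(z_i^q)_i$. Since $z^q$ is an increasing function of $z^l$, they are attained at the same pair, and
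$$B^2Q\ge\Delta_l\,(a\Delta_q-CZ^{q-1}),\qquad s_y\le a\Delta_q+CZ^{q-1}.$$
So $Q<0$ and $s_y>r$ together force $Z^{q-1}\ge cr$. By Cauchy–Schwarz, the negative part of $Q$ contributes at most $C\exp(-cr^{2/(q-1)})$.

Now take $z_1\in[Cr^{1/q},Cr^{1/q}+1]$ and all other $z_i\in[0,1]$. For large $r$, this event gives $s_y>r$ and $Q\ge1$, and it has probability at least $\exp(-C'r^{2/q})$. The positive part therefore dominates for large $r$, a contradiction.

**Part (c).** Put $\Phi=(\varphi(z_i))_{i\le B}$ and $D_0=s_y^2+(\bar y-b)^2+\varepsilon$. The function $\sqrt D$ is 1-Lipschitz in $\mathbf f$ for the root-mean-square norm, and $D\ge s_y^2+\varepsilon$. Hence
$$\kappa=2a\,s_{y\Phi}/D_0+a^2r(\mathbf y,\mathbf z),\qquad|r|\le C|\Phi|^2,$$
uniformly in $a$ and $\mathbf y$.

By Mehler's formula, the first term has mean $a\sum_{j\ge k_*}\varphi_j\Gamma_jm^j$. Here $\varphi_j=\mathbb E[\varphi h_j]$, and $\Gamma_j$ is the quantity of Theorem 5.2 for $\phi=h_j(z^*)$. We have $|\Gamma_j|\le C$, and $\Gamma_{k_*}\ne0$ for almost every $(b,\varepsilon)$.

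Expand $r(\mathbf y,\cdot)$ in Hermite polynomials. Its coefficients are bounded uniformly in $\mathbf y$ and $a$. Mehler's formula and (13) then give $\mathbb Er=r_0+\sum_{j\ge k_*}r_jm^j$, with $|r_j|\le C(j+1)^B$. Uniformly on $[0,m_\dagger]$, for any $m_\dagger<1$, we conclude that
$$J_B'(m)=a\,m^{k_*-1}\Big(\sum_{j\ge k_*}j\varphi_j\Gamma_jm^{j-k_*}+O(|a|)\Big).$$
The series is bounded away from zero on $[0,m_\dagger]$ for some $m_\dagger>0$. It is a nonzero constant if $\varphi=h_{k_*}$. Choosing $a$ small, with the sign of $\varphi_{k_*}\Gamma_{k_*}$, gives $J_B'(m)\asymp m^{k_*-1}$. ∎

### B.4 Proof of Theorem 5.5

We apply Lemma A.3 with $\bar m=2K/\sqrt d$, and with $\mathcal G_t$ generated by $\mathcal F_t$ and $z_1,\dots,z_B$. Discard the event that some $|z_i|>\log d$, whose probability is below $d^{-4k}$. For large $d$ we then have $|m_t|(1+|z_i|)\le1/4$ whenever $|m_t|\le\bar m$.

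**Step 1: Noise.** Given $\mathcal G_t$, the centered labels $\tilde y_i=y_i-\mathbb E[y_i\mid z_i]$ are independent. Their variances are at least $c$ and their fourth moments are at most $C$. This follows by continuity and compactness, since $y_i=\sigma(u+s\zeta_i)+\xi_i$ with $|u|\le1$ and $s\in[1/2,1]$.

For a sketch rule, $\omega=\omega^0+A\tilde{\mathbf y}$, where the vector $\omega^0$ and the matrix $A$ are $\mathcal G_t$-measurable. Put $\nu^2=\mathbb E[R^2\mid\mathcal G_t]$, so that $\nu^2\ge|\omega^0|^2+c\|A\|_F^2$. Expanding the fourth power gives $\mathbb E[R^4\mid\mathcal G_t]\le C\nu^4$. The Paley–Zygmund inequality gives the second condition in (7).

**Step 2: Drift.** Given $\mathcal G_t$, each $\zeta_i$ is centered and independent of $y_j$ for $j\ne i$. Thus
$$\mathbb E[S\mid\mathcal G_t]=\sum_iA_{ii}\,\mathbb E[y_i\zeta_i\mid z_i].$$
The identity $\sqrt{j!}\,h_j(z)=\mathbb E(z+i\zeta)^j$ gives $|h_j(z)|\le(\sqrt e\,(1+|z|))^j$. The series (6) is therefore dominated by a geometric one, and
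$$|\mathbb E[y_i\zeta_i\mid z_i]|\le C(\bar m\log d)^{k-1}.$$
Since $\sum_i|A_{ii}|\le\sqrt B\|A\|_F$, (7) holds with $\delta=C\sqrt B(\bar m\log d)^{k-1}$.

**Step 3: Conclusion.** If $NB\le d^{k-1}/\log^{C'}d$ for a large enough $C'$, then $\delta\sqrt N\le1$ and $\sqrt B\,\bar m^{k-1}\le1$. Lemma A.3 applies. ∎

### B.5 Proof of Theorem 5.6

Adding a constant to $\sigma$ changes neither $\kappa$ nor the hypotheses. So assume $\mathbb E\sigma=0$, and put $v=\mathbb E\sigma^2$. We first estimate the coefficients in (12).

**Step 1: Degrees at most $k$.** Let $q(y)=-t(y^2-v)+iuy$ and $X=\frac1B\sum_iq(y_i)$. The exponent in $F_{t,u}$ is $-tv+X+t\bar y^2$. Both it and $-tv$ have nonpositive real part, so Taylor's theorem gives
$$\big\|e^{-ts_y^2+iu\bar y}-e^{-tv}(1+X)\big\|_4\le C(1+t^2+u^2)/B.$$
The vectors with coordinates $B^{-1/2}\bar yX$ and $B^{-3/2}y_lq(y_l)$ satisfy the same bound in $L^2$. Hence, up to a vector of $L^2$ norm $C(1+t^2+u^2)/B$,
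$$(F_{t,u})_l=e^{-tv}B^{-1/2}\Big[y_l-\bar y+\frac{y_l}B\sum_{i\ne l}q(y_i)\Big].$$
The term $y_l-\bar y$ contains only Hermite degrees at least $k$. The last term contains only degrees at least $k+1$, because each $q(y_i)$ is centered and independent of $y_l$. Since $\pi$ has all moments,
$$c_j\le CB^{-2}\quad(1\le j<k),\qquad c_k\to\sigma_k^2\int e^{-2tv}d\pi>0\quad(B\to\infty).$$

**Step 2: Degree $k_*$.** Write $h=h_{k_*}(z_1^*)$. Keeping only the coefficient of $h_{k_*}(z_l^*)$ in each coordinate $l$ gives
$$c_{k_*}\ge\int|e_B|^2d\pi,\qquad e_B=\mathbb E\big[h\,(y_1-\bar y)\,e^{-ts_y^2+iu\bar y}\big].$$
Let $W$ be the exponent here, and let $W'$ be its value when $y_1$ is replaced by zero. Then $W'$ is independent of $z_1^*$. Since $\mathbb Eh=\mathbb E[hy_1]=0$, we have $\mathbb E[h(y_1-\bar y)e^{W'}]=0$.

Both exponents have nonpositive real part. So $|B(e^W-e^{W'})|\le B|W-W'|$, which is bounded in every $L^p$. By the law of large numbers, $B(e^W-e^{W'})$ converges in probability to $e^{-tv}(iuy_1-ty_1^2)$. Therefore
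$$Be_B\to e^{-tv}\big(iu\,\mathbb E[h_{k_*}\sigma^2]-t\,\mathbb E[h_{k_*}\sigma^3]\big).$$
The limit is nonzero $\pi$-almost everywhere. Fatou's lemma gives $c_{k_*}\ge cB^{-2}$ for $B\ge B_0$. Together with Step 1 and Theorem 5.3, this proves (a).

**Step 3: Noise at large $B$.** By (1), the naive weights are $\omega_i=\eta_t\,\theta\cdot V_i$, where
$$\theta=\frac2{BD}\big(1,\ (\kappa-1)\bar y,\ -\kappa\big).$$
Since $D\ge\varepsilon$, we have $\|R^\circ\|_4\le C/\sqrt B$.

Moreover, $S^\circ=B\theta\cdot\frac1B\sum_iV_i\zeta_i$ is a function of the empirical means of $y,f,y^2,f^2,yf$ and $V\zeta$. On the convex set of attainable moment vectors we have $D\ge\varepsilon$, so this function has a polynomially bounded gradient there. Each empirical mean is within $O(B^{-1/2})$ of its expectation in every $L^p$. The mean value theorem gives $\|S^\circ-\mathbb ES^\circ\|_3\le C/\sqrt B$.

Finally, let $|m|\le m_1$ and $B\ge B_0$. By Chebyshev's inequality, with probability at least $1/2$ we have $D\le C$ and $\sum_iV_iV_i^\top\succeq c_VBI/2$. On that event, $R^\circ\ge c/\sqrt B$.

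**Step 4: Upper bound.** Apply Lemma A.2 with $p(m)=m^{k-1}+B^{-2}m^{k_*-1}$. Up to constants, $p(m)/m$ is minimized over $[\mu_0,1]$ at $m=\mu_0$ if $k_*\ge2$. If $k_*=1$, it is minimized at $m=\max(\mu_0,B^{-2/(k-1)})$. In both cases $d/\varrho^2=\tilde\Theta(n_B)$.

As $k\ge3$, we also have $\varrho\le C(B^{-1}+d^{-(k-2)/2})$. Thus $B\varrho\le Cd$ for $B\le d^{k/2}$, and (b) follows.

**Step 5: Lower bound.** Apply Lemma A.3 with $\mathcal G_t=\mathcal F_t$ and $\nu=|\eta_t|/\sqrt B$. Take $\bar m=2K/\sqrt d$ if $k_*\ge2$, and $\bar m=\max(2K/\sqrt d,\,B^{-2/(k-1)})$ if $k_*=1$. For large $B_0$ and $d$, we have $\bar m\le m_1$ and $\sqrt B\,\bar m^{k-1}\le1$.

Step 3 gives the first two conditions in (7). The coefficients of $J_B$ are nonnegative, so (5) gives the third with $\delta=\sqrt B\,J_B'(\bar m)$. The lemma then shows that $|m_t|\le\bar m\le1/2$ as long as
$$NB\le\frac{d\,\bar m^2}{4K^2J_B'(\bar m)^2}.$$
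By (a), the right side is at least $n_B/\log^Cd$. This proves (c). ∎
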